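# A Second Moment Approach to Constant Regret in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a correlated bandit, the rewards of $K\ge 2$ arms are known functions $g_1,\dots,g_K$ of one hidden random variable $X$, whose distribution on $\{x_1,\dots,x_n\}$ is unknown. In round $\tau$ the player picks an arm $k_\tau$ and receives $g_{k_\tau}(X_\tau)\in[0,B]$, where $X_1,X_2,\dots$ are independent copies of $X$.

Let $k^*$ be the optimal arm. Every other arm has a gap $\Delta_k=\mathbb E[g_{k^*}(X)-g_k(X)]>0$, and $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps. If $n_k(t)$ counts the pulls of arm $k$ in the first $t$ rounds, the expected regret is

$$\mathbb E[R(t)]=\sum_{k\ne k^*}\Delta_k\,\mathbb E[n_k(t)].\tag{1}$$

The main regret theorem of Jali and Juneja [1, Theorem 1] bounds (1) by a constant for their RMD algorithm when all the $g_k$ are invertible. This note proves that theorem, with the same constants and for every horizon, without a concentration inequality. The only probabilistic estimate comes from expanding one square.

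The same work also claims a PAC guarantee [1, Theorem 5]. That claim is false as stated, and Section 5 gives a counter example.

## 2 Existing Work - Tail Bounds and Random Walks

Gupta, Joshi and Yağan [2, Example 1] observed that invertible arms reveal $X_\tau$, so that pure exploitation has constant regret. The resulting rule is Follow the Leader with i.i.d. rewards, whose constant regret is well known [3], [4, Exercise 7.2].

The simplest proof we know of in earlier work is the standard one, which [1] follows. It has two layers.

1. Hoeffding's inequality [5] bounds the probability that a given sub-optimal arm leads in a given round. The inequality itself rests on an exponential Markov bound, an estimate of the moment generating function, and the optimization of a free parameter.
2. These probabilities are added over arms and rounds.

The second layer is short because the first does the work. The proof below uses neither, and it quotes no result in their place. It bounds the time of an arm's last pull directly, using only a mean and a second moment.

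Its two ideas are borrowed from random walk theory. Comparing a last crossing time with the maximum of a walk of reduced drift is a classical device; see Chow and Lai [6] and Janson [7] on these quantities. Bounding the expected maximum by squaring Lindley's recursion [8] is Kingman's argument for queues [9], which we carry out in full at a finite horizon. Our contribution is the observation that these ideas give the regret bound of [1], constants included. We are not aware of an earlier analysis of Follow the Leader along these lines.

## 3 Invertible Arms and the RMD Algorithm

Assume that every $g_k$ is invertible. After $s$ rounds the player then knows $X_1,\dots,X_s$, whichever arms were pulled. RMD (Regret Minimization with Distribution) plays an arm of highest mean under the empirical distribution of these samples [1, (11) and (18)]. Equivalently,

$$k_{s+1}\in\arg\max_k\ \sum_{\tau=1}^{s}g_k(X_\tau),\qquad s\ge0.\tag{2}$$

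Ties may be broken in any way. Empty sums are zero, so the first arm is arbitrary.

## 4 Second Moment Analysis of RMD

**Lemma 1.** *For every $k\neq k^*$ and $t\ge1$,*

$$\mathbb E[n_k(t)]\le \frac{2B^2}{\Delta_k^2}-\frac12 .\tag{3}$$

*Proof.* Write $\Delta=\Delta_k$ and $Z_\tau=g_k(X_\tau)-g_{k^*}(X_\tau)+\Delta/2$. These variables are i.i.d., with $\mathbb E[Z_1]=-\Delta/2$ and $\mathbb E[Z_1^2]\le B^2-\tfrac34\Delta^2$. Put

$$M=\max_{0\le s\le t}\sum_{\tau=1}^{s}Z_\tau,\qquad M'=\max_{0\le s\le t}\sum_{\tau=1}^{s}Z_{\tau+1}.$$

If arm $k$ is pulled in round $s+1\le t$, then (2) gives $s\Delta/2\le Z_1+\dots+Z_s\le M$. So none of these pulls comes after time $1+2M/\Delta$, and

$$n_k(t)\le 1+2M/\Delta.\tag{4}$$

Either $M=0$ or $0<M\le Z_1+M'$. In both cases $M^2\le(Z_1+M')^2$. Since $M'$ is independent of $Z_1$ and has the same distribution as $M$,

$$\mathbb E[M^2]\le \mathbb E[Z_1^2]-\Delta\,\mathbb E[M]+\mathbb E[M^2].\tag{5}$$

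As $M$ is bounded, we may cancel $\mathbb E[M^2]$ to get $\Delta\,\mathbb E[M]\le B^2-\tfrac34\Delta^2$. Taking expectations in (4) gives (3). □

By (1), we already have the constant bound $\mathbb E[R(t)]\le\sum_{k\ne k^*}2B^2/\Delta_k$. Only algebra is needed to reach the form stated in [1].

**Theorem 1** ([1, Theorem 1]). *For every $t\ge1$, the RMD algorithm satisfies*

$$\mathbb E[R(t)]\le K\Delta_{\max}\sum_{\tau=1}^{t}\exp\Big(\frac{-\tau\Delta_{\min}^2}{2B^2}\Big).\tag{6}$$

*In particular, its expected regret is bounded uniformly in $t$.*

*Proof.* Let $a=\Delta_{\min}^2/(2B^2)\le\tfrac12$, $r=e^a-1$ and $N=\sum_{k\ne k^*}\mathbb E[n_k(t)]$. Since

$$r\le a+\frac{a^2}{2}+\frac{a^3}{4}+\cdots=\Big(\frac1a-\frac12\Big)^{-1},$$

Lemma 1 gives $rN\le K-1$. Adding the trivial bound $N/t\le1$ yields $N(r+1/t)\le K$. As $1+rt\le(1+r)^t$,

$$N\le\frac Kr\Big(1-\frac1{1+rt}\Big)\le\frac Kr\Big(1-\frac{1}{(1+r)^{t}}\Big)=K\sum_{\tau=1}^te^{-a\tau}.\tag{7}$$

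The right side is at most $K/r$ for all $t$, and $\mathbb E[R(t)]\le\Delta_{\max}N$ by (1). □

### 4.1 Boundedness Relaxed

The same argument proves more than Theorem 1. The derivation of (4) bounds the last round up to $t$ in which arm $k$ is pulled. The cancellation in (5) needs only $\mathbb E[Z_1^2]<\infty$, because $0\le M\le\sum_{\tau\le t}|Z_\tau|$.

Let $L_k$ be the supremum of the rounds in which arm $k$ is pulled, with $L_k=0$ if there are none. Let $\sigma_k^2$ be the variance of $g_k(X)-g_{k^*}(X)$, so that $\mathbb E[Z_1^2]=\sigma_k^2+\Delta_k^2/4$. Letting $t\to\infty$, monotone convergence gives

$$\mathbb E[L_k]\le\frac{2\sigma_k^2}{\Delta_k^2}+\frac32 .\tag{8}$$

Thus RMD abandons every sub-optimal arm for good in finite expected time. This remains true on infinite alphabets with unbounded rewards of finite variance, where Hoeffding's inequality does not apply.

## 5 The $(0,\delta)$-PAC Claim - A Counter Example

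This section is independent of the proof above. Algorithm 2 of [1] allows non-invertible arms with rewards in $[0,1]$. It pulls the surviving arms in turn, one per time step, and estimates the distribution of $X$ by $\tilde P=A^+\hat Q$. Here:

- $A$ has a row for each arm and each possible output of that arm, indicating the points $x_j$ that produce the output;
- $A^+$ is the Moore-Penrose inverse of $A$;
- $\hat Q$ lists the observed frequencies of these outputs, and is first defined at $t=K$.

An arm is eliminated when its mean under $\tilde P$ trails that of the best surviving arm by at least $2\alpha_t$, where $\alpha_t=\sqrt{\log(cKt^2/\delta)/t}$.

Theorem 5 of [1] asserts two guarantees, each with probability at least $1-\delta$. The output is the optimal arm, and the algorithm stops within $O\big(\log(K/(\delta\Delta_{\min}))/\Delta_{\min}^2\big)$ pulls. We take $c$ and the implied constant to be absolute, since [1] states no dependence on the instance.

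Both assertions fail for $n=K$ and $g_k(x_j)=\mathbb 1_{j=k}$. The preprocessing of [1] merges no points of this instance. Also $A^TA=2I+(K-2)J$, with $J$ the all-ones matrix, so $A$ has the full column rank that [1] requires.

**Part (A) - Error Probability.** Let $X$ have distribution $[2/3,1/3,0,\dots,0]$, so that arm 1 is optimal. Let $y_k$ be the first reward from arm $k$. At $t=K$, the normal equations $A^TA\tilde P=A^T\hat Q$ read

$$2\tilde p_j+(K-2)\sum_i\tilde p_i=2y_j+K-1-\sum_iy_i,\qquad j=1,\dots,K.\tag{9}$$

The estimated mean of arm $j$ is $\tilde p_j$, and (9) gives $\tilde p_2-\tilde p_1=y_2-y_1$. This difference equals $1$ with probability $1/9$. Fix $c$ and any $\delta<1/9$. For large $K$ we have $2\alpha_K\le1$, so the optimal arm is eliminated with probability at least $1/9>\delta$.

**Part (B) - Number of Pulls.** No other algorithm can meet both guarantees either. In instance $j$, let $X=x_j$ with probability one, so that arm $j$ is optimal and $\Delta_{\min}=1$.

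Fix an algorithm's internal randomness and run it for at most $T$ pulls with every reward equal to zero. It pulls at most $T$ arms and outputs at most one. If $j$ is none of these arms, the run on instance $j$ is identical and does not output $j$ within $T$ pulls.

Averaging over the randomness, some instance is solved within $T$ pulls with probability at most $(T+1)/K$. The two guarantees together would therefore force

$$T\ge(1-2\delta)K-1.\tag{10}$$

For fixed $\delta<1/2$, this contradicts the claimed $T=O(\log K)$.
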